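# A short proof of the Sun–Lin–Liu construction of optimal mixed-level supersaturated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Lin and Liu (2011) built mixed-level designs from balanced equidistant designs and normalized difference matrices. Under nonaliasing conditions on these ingredients, their designs have no fully aliased columns, and under explicit conditions on the parameters they are $E(f_{\mathrm{NOD}})$- or $\chi^2$-optimal. We give a short, self-contained proof of their main theorem, which also covers their two smaller constructions. The runs form a grid, and aliasing is excluded by inspecting two lines of the grid. We also prove their nonorthogonality theorem by centering two frequency tables. This argument is shorter than the original and removes an additive term from both of its inequalities.

*Key words and phrases:* Coincidence number, difference matrix, full aliasing, Kronecker sum, supersaturated design.

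## 1. Introduction

A supersaturated design (SSD) has more main-effect degrees of freedom than its runs can support. It is used to screen many factors when few are expected to matter. The subject goes back to Booth and Cox (1962) and was revived by Lin (1993) and Wu (1993). For mixed levels, two common criteria are the $\chi^2$ of Yamada and Lin (1999) and Yamada and Matsui (2002), and the $E(f_{\mathrm{NOD}})$ of Fang, Lin and Liu (2003). Neither criterion rules out fully aliased columns, so a construction has to exclude them separately. Xu and Wu (2005) did this with polynomials over finite fields. Constructions by Kronecker sums were given by Yamada et al. (2006), Liu and Lin (2009) and Sun, Lin and Liu (2011), the last of which we cite as SLL.

The main theorem of SLL, their Theorem 5, joins three blocks of columns into one design. Their Theorems 2 and 3 use one and two blocks, and their Theorem 6 bounds the nonorthogonality of the resulting columns. The proofs, which are the only ones we know, rest on a six-part theorem about induced matrices, their Kronecker products and permutation matrices.

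This paper proves these four theorems at full strength without that apparatus. We regard a column as a function of a pair of indices. A relabeling that carries one column to another still does so when one index is fixed, and this settles every case of aliasing. Optimality follows from a standard double count, which we include. No outside result is needed beyond the Cauchy–Schwarz inequality.

Section 2 fixes the notation. Section 3 states the construction theorem and its special cases, and Section 4 treats nonorthogonality. Section 5 compares the arguments with earlier work. The proofs are collected in the Appendix.

## 2. Preliminaries

A column of length $n$ with $q$ levels is a function from $\{1,\dots,n\}$ to a set of $q$ symbols. We take $q\ge2$ unless otherwise stated. A column is *balanced* if it takes each level $n/q$ times. An $F(n,q_1\cdots q_m)$ is a design with balanced columns $f^1,\dots,f^m$ of length $n$ having $q_1,\dots,q_m$ levels. Exponents indicate repeated level sizes. Columns $u$ and $v$ are *fully aliased* if $v=\pi\circ u$ for a bijection $\pi$ between their level sets.

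The *coincidence number* of two runs is the number of columns in which they agree. The *weighted coincidence number* counts each such column with weight equal to its number of levels. A design is *equidistant* if all pairs of distinct runs have the same coincidence number.

Let $u$ and $v$ have length $n$ and have $p$ and $q$ levels, balanced or not. Let $n_{ab}$ be the number of runs at which $(u,v)=(a,b)$. Put

$$
f_{\mathrm{NOD}}(u,v)=\sum_{a,b}\Big(n_{ab}-\frac{n}{pq}\Big)^2=\sum_{a,b}n_{ab}^2-\frac{n^2}{pq}. \tag{1}
$$

The columns are *orthogonal* if this is zero. The two criteria are

$$
E(f_{\mathrm{NOD}})=\binom m2^{-1}\sum_{k<l}f_{\mathrm{NOD}}(f^k,f^l),
\qquad
\chi^2=\frac1n\sum_{k<l}q_kq_l\,f_{\mathrm{NOD}}(f^k,f^l).
$$

A design is *optimal* for a criterion if it minimizes that criterion among all $F(n,q_1\cdots q_m)$.

A *normalized difference matrix* $\mathrm{ND}(rq,c,q)$, with $c\ge2$, is an $rq\times c$ matrix over an Abelian group of order $q$ with two properties. Its first column is zero, and the difference of any two distinct columns contains each group element $r$ times. We view a row $d$ of such a matrix $D$ as a column of the transpose $D'$, so that $d(1)=0$.

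Columns $x$ and $y$ of lengths $n_1$ and $n_2$ give two kinds of column on the grid of runs $(i,j)$, $1\le i\le n_1$, $1\le j\le n_2$:

$$
(x\times y)(i,j)=(x(i),y(j)),\qquad (x\oplus y)(i,j)=x(i)+y(j).
$$

The second requires the levels of $x$ and $y$ to form the same Abelian group. For matrices $X$ and $Y$, we write $X\times Y$ and $X\oplus Y$ for the arrays of all such columns, with $x$ a column of $X$ and $y$ a column of $Y$. When $x$ and $y$ have $q_1$ and $q_2$ levels, SLL code the level $(a,b)$ of $x\times y$ as

$$
q_2\Big(a-\frac{q_1-1}2\Big)+\Big(b-\frac{q_2-1}2\Big)+\frac{q_1q_2-1}2=q_2a+b .
$$

This is a relabeling and affects nothing below.

The following optimality condition is known [Xu (2003), Fang et al. (2004), Li, Liu and Zhang (2004), Liu, Fang and Hickernell (2006)]. We prove it in the Appendix.

**Lemma 1.** *An $F(n,q_1\cdots q_m)$ is $E(f_{\mathrm{NOD}})$-optimal if its coincidence numbers between distinct runs differ by at most one. It is $\chi^2$-optimal if the same is true of its weighted coincidence numbers.*

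## 3. The construction methods

### 3.1. Designs with three level sizes

**Theorem 1** (SLL, Theorem 5). *For $k=1,\dots,4$, let $F_k$ be an equidistant $F(n_k,q_k^{m_k})$ with coincidence number $\lambda_k$ and no fully aliased columns, where $n_3=n_1$ and $n_4=n_2$. Let $D_3$ be an $\mathrm{ND}(r_3q_3,n_2,q_3)$ and $D_4$ an $\mathrm{ND}(r_4q_4,n_1,q_4)$, neither with repeated rows, over groups that are the level sets of $F_3$ and $F_4$, respectively. Assume that*

(C) *no column of $F_3$ is fully aliased with a column of $D_4'$, or no column of $F_4$ is fully aliased with a column of $D_3'$.*

*Put $B_0=F_1\times F_2$, $B_3=F_3\oplus D_3'$ and $B_4=D_4'\oplus F_4$. Then $(B_0,B_3,B_4)$ is an*

$$
F\big(n_1n_2,\ (q_1q_2)^{m_1m_2}\,q_3^{m_3r_3q_3}\,q_4^{m_4r_4q_4}\big)
$$

*with no fully aliased columns. The coincidence numbers of distinct runs $(i,j)$ and $(i',j')$ in the three blocks are given by Table 1. Moreover:*

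(a) *if the three row sums of Table 1 differ by at most one, the design is $E(f_{\mathrm{NOD}})$-optimal;*

(b) *if the three row sums are equal when the blocks are weighted by $q_1q_2$, $q_3$ and $q_4$, the design is $\chi^2$-optimal.*

**Table 1.** Coincidence numbers by block

| Runs | $B_0$ | $B_3$ | $B_4$ |
|---|---|---|---|
| $i=i',\ j\ne j'$ | $m_1\lambda_2$ | $m_3r_3$ | $\lambda_4r_4q_4$ |
| $i\ne i',\ j\ne j'$ | $\lambda_1\lambda_2$ | $m_3r_3$ | $m_4r_4$ |
| $i\ne i',\ j=j'$ | $\lambda_1m_2$ | $\lambda_3r_3q_3$ | $m_4r_4$ |

The sums in (a) and (b) are exactly those in SLL. They also assume that the first rows of $F_3$ and $F_4$ are zero, which we do not need. Only one of the two alternatives in (C) has to hold, and (C) is automatic when $q_3\ne q_4$. The $B_0$ column of Table 1 gives their Theorem 4.

**Example 1.** In Example 5 of SLL, $F_1$ and $F_3$ are $F(4,2^3)$'s, $F_2$ and $F_4$ are $F(6,3^5)$'s, all $\lambda_k=1$, $r_3=12$ and $r_4=2$. The rows of Table 1 are $(3,36,6)$, $(1,36,10)$ and $(5,24,10)$. With weights $(6,2,3)$, each sums to $108$. The resulting $F(24,6^{15}2^{72}3^{30})$ is therefore $\chi^2$-optimal and has no fully aliased columns.

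### 3.2. Designs with one or two level sizes

The same proof gives the two smaller constructions.

**Corollary 1** (SLL, Theorems 2 and 3). *Let $F_3$ and $D_3$ be as in Theorem 1. Condition (C) is not required.*

(a) *The design $B_3$ is an $F(n_1n_2,q_3^{m_3r_3q_3})$ with no fully aliased columns. Its coincidence numbers take the two different values $m_3r_3$ and $\lambda_3r_3q_3$. If these differ by one, it is optimal for both criteria.*

(b) *Let $F_2$ also be as in Theorem 1, and let $0_{n_1}\oplus F_2$ consist of $n_1$ stacked copies of $F_2$. Then $(B_3,\,0_{n_1}\oplus F_2)$ is an $F(n_1n_2,q_3^{m_3r_3q_3}q_2^{m_2})$ with no fully aliased columns. It is $E(f_{\mathrm{NOD}})$-optimal if*

$$
|(\lambda_2+m_3r_3)-(m_2+\lambda_3r_3q_3)|\le1,
$$

*and it is $\chi^2$-optimal if $q_2\lambda_2+q_3m_3r_3=q_2m_2+\lambda_3r_3q_3^2$.*

## 4. Nonorthogonality of the constructed columns

The next theorem covers every pair of columns in Theorem 1. Since the columns of $D_3'$ and $D_4'$ need not be balanced, we assume balance only where it is used.

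**Theorem 2.** *Let $f^k$ be a column with $q_k$ levels, $k=1,\dots,4$, not necessarily balanced. Suppose that $f^1,f^3$ have length $n_1$ and $f^2,f^4$ have length $n_2$. Write $f_{13}=f_{\mathrm{NOD}}(f^1,f^3)$ and $f_{24}=f_{\mathrm{NOD}}(f^2,f^4)$.*

(a) *We have*

$$
f_{\mathrm{NOD}}(f^1\times f^2,\ f^3\times f^4)=f_{13}f_{24}+\frac{n_2^2}{q_2q_4}f_{13}+\frac{n_1^2}{q_1q_3}f_{24}.
$$

(b) *If the levels of $f^1,f^2$ form an Abelian group $\mathcal A_1$, and those of $f^3,f^4$ form an Abelian group $\mathcal A_3$, then*

$$
f_{\mathrm{NOD}}(f^1\oplus f^2,\ f^3\oplus f^4)\le q_1q_3\,f_{13}f_{24}.
$$

(c) *If the levels of $f^1,f^2$ form an Abelian group $\mathcal A_1$, and $f^3,f^4$ are balanced, then*

$$
f_{\mathrm{NOD}}(f^1\oplus f^2,\ f^3\times f^4)\le q_1\,f_{13}f_{24}.
$$

For balanced columns, part (a) is Theorem 6(a) of SLL. Parts (b) and (c) imply the rest of that theorem, including its equality conditions.

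**Corollary 2** (SLL, Theorem 6(b), (c)). *Under the hypotheses of Theorem 2(b) and (c), respectively,*

$$
\begin{aligned}
f_{\mathrm{NOD}}(f^1\oplus f^2,f^3\oplus f^4)&\le q_1q_3f_{13}f_{24}+\min\{n_2^2f_{13},\ n_1^2f_{24}\},\\
f_{\mathrm{NOD}}(f^1\oplus f^2,f^3\times f^4)&\le q_1f_{13}f_{24}+\min\{n_2^2f_{13}/q_4,\ n_1^2f_{24}/q_3\}.
\end{aligned}
$$

*In each case, equality holds if and only if $f^1$ is orthogonal to $f^3$ or $f^2$ is orthogonal to $f^4$.*

**Example 2.** Take $f^1=f^3=(0,0,1,1)'$, $f^2=(0,0,1,1,0,1)'$ and $f^4=(0,1,0,0,1,1)'$, with addition modulo 2. These columns occur in Example 2 of SLL. Here $f_{13}=4$ and $f_{24}=1$. The two sum columns have cell frequencies $4,8,8,4$, so their $f_{\mathrm{NOD}}$ is $16$. Theorem 2(b) gives exactly $16$, whereas Corollary 2 gives $32$.

## 5. Discussion and concluding remarks

The constructions in this paper are due to SLL. Our arguments relate to earlier ones as follows.

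(a) *Aliasing.* SLL translate aliasing into an identity between Gram matrices of induced matrices. They then compute those matrices for each kind of column and cancel matrix factors. We replace these steps by the substitutions $i=1$ and $j=1$. The use of the zero column of a normalized difference matrix is already in their proof of Theorem 2(b). Applying it directly to the relabeling $\pi$ is what makes the matrices unnecessary. Viewing $0_{n_1}\oplus F_2$ as a product with a one-level column also removes the separate argument for their Theorem 3.

(b) *Optimality.* The count in Table 1 is that of SLL, and it uses difference matrices in the manner of Bose and Bush (1952). The proof of Lemma 1 is the usual second-moment argument; compare Xu (2003) and Theorem 1 of Xu and Wu (2005). We claim no novelty for these two steps.

(c) *Nonorthogonality.* SLL also apply the Cauchy–Schwarz inequality to a convolution of two frequency tables, but they center only one of the tables. They must then exchange the roles of the tables and analyze the case of equality. Centering both tables avoids these steps and removes the minimum from the bounds. For two levels, the product form reflects the familiar rule that inner products multiply under Kronecker products, which was used, for example, by Bingham, Sitter and Tang (2009).

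## Appendix: Proofs

**Proof of Lemma 1.** Take all $w_k=1$ for $E(f_{\mathrm{NOD}})$, and $w_k=q_k$ for $\chi^2$. Let $c(s,t)$ be the sum of $w_k$ over the columns $f^k$ in which runs $s$ and $t$ agree. Exactly $n^2/q_k$ ordered pairs $(s,t)$ agree in $f^k$, and exactly $\sum_{a,b}n_{ab}^2$ agree in both $f^k$ and $f^l$. By (1),

$$
\sum_{s,t}c(s,t)=\sum_k\frac{w_kn^2}{q_k},\qquad
\sum_{s,t}c(s,t)^2=\sum_{k,l}w_kw_l\Big(f_{\mathrm{NOD}}(f^k,f^l)+\frac{n^2}{q_kq_l}\Big).
$$

The terms with $s=t$ or $k=l$ depend only on $n$ and the level sizes. Hence, for any integer $z$,

$$
\sum_{s\ne t}\big(c(s,t)-z\big)\big(c(s,t)-z-1\big)=2\sum_{k<l}w_kw_l\,f_{\mathrm{NOD}}(f^k,f^l)+K,
$$

where $K$ depends only on $z$, $n$ and the level sizes. The left side is nonnegative for every design, since $c(s,t)$ is an integer. It vanishes when all $c(s,t)$ with $s\ne t$ lie in $\{z,z+1\}$. Such a design therefore minimizes the criterion. ∎

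**Proof of Theorem 1.** A product of balanced columns is balanced. Each column of $B_3$ or $B_4$ is made up of translates of a balanced column, so it too is balanced. Counting the columns gives the stated parameters.

*Aliasing.* Suppose that $v=\pi\circ u$, where $u$ and $v$ are columns of the design and $\pi$ is a bijection of levels. We show that $u$ and $v$ occupy the same position. Recall that every row of $D_3$ and $D_4$ begins with $0$, and that a balanced column takes all its levels.

1. Let $u=x\times y$ and $v=\tilde x\times\tilde y$ lie in $B_0$. Setting $j=1$ shows that $x(i)=x(i')$ exactly when $\tilde x(i)=\tilde x(i')$. Thus $x$ and $\tilde x$ are fully aliased, and so are the same column of $F_1$. Setting $i=1$ shows likewise that $y$ and $\tilde y$ are the same column of $F_2$.

2. Let $u=x\oplus d$ and $v=\tilde x\oplus\tilde d$ lie in $B_3$. Setting $j=1$ gives $\tilde x=\pi\circ x$. So $x$ and $\tilde x$ are the same column of $F_3$, and $\pi$ is the identity. Then $d=\tilde d$, so these are the same row of $D_3$. The block $B_4$ is symmetric.

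3. A column of $B_3$ takes all its levels on the line $j=1$. A column of $B_0$ takes only $q_1$ of its $q_1q_2$ levels there. Since $q_2\ge2$, the two cannot be fully aliased. For $B_4$ and $B_0$, use the line $i=1$ and $q_1\ge2$.

4. Let $u=x\oplus d$ lie in $B_3$ and $v=e\oplus y$ in $B_4$. Setting $j=1$, and then $i=1$, gives
$$
e(i)=\pi(x(i))-y(1),\qquad y(j)=\pi\big(x(1)+d(j)\big).
$$
Thus $e$ is fully aliased with $x$, and $y$ with $d$. This contradicts (C).

*Coincidences.* A column $x\times y$ agrees at $(i,j)$ and $(i',j')$ exactly when $x(i)=x(i')$ and $y(j)=y(j')$. So the counts for $F_1$ and $F_2$ multiply, which gives the entries for $B_0$.

A column $x\oplus d$ agrees at these runs exactly when

$$
d(j)-d(j')=x(i')-x(i).
$$

If $j\ne j'$, each of the $m_3$ columns $x$ admits exactly $r_3$ rows $d$. If $j=j'$, then $i\ne i'$, and the solutions are the $\lambda_3$ columns with $x(i)=x(i')$, each paired with any of the $r_3q_3$ rows. This gives the entries for $B_3$, and $B_4$ is symmetric. Parts (a) and (b) now follow from Lemma 1. ∎

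**Proof of Corollary 1.** (a) Use case 2 above, the $B_3$ column of Table 1, and Lemma 1. The two criteria are proportional when all level sizes are equal. Counting agreements in $F_3$ gives $(n_1-1)\lambda_3=m_3(n_1/q_3-1)$. Hence $\lambda_3q_3<m_3$, and the two coincidence numbers are different.

(b) Let $F_1$ be a single column with one level, so that $q_1=m_1=\lambda_1=1$. Then $B_0$ is $0_{n_1}\oplus F_2$. In the preceding proof, $q_1\ge2$ and (C) were used only for comparisons involving $B_4$. That proof therefore applies to $(B_0,B_3)$, with the last column of Table 1 deleted. ∎

**Proof of Theorem 2.** Let $N$ and $M$ be the frequency tables of $(f^1,f^3)$ and $(f^2,f^4)$.

(a) The frequency table of the two product columns consists of all products of an entry of $N$ and an entry of $M$. By (1), its sum of squares is

$$
\Big(f_{13}+\frac{n_1^2}{q_1q_3}\Big)\Big(f_{24}+\frac{n_2^2}{q_2q_4}\Big).
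$$

Subtracting $n_1^2n_2^2/(q_1q_2q_3q_4)$ gives the identity.

For the other parts, write $N=\alpha+U$ and $M=\beta+V$ entrywise, where $\alpha=n_1/(q_1q_3)$ and $\beta=n_2/(q_2q_4)$. The entries of $U$ sum to zero and their squares sum to $f_{13}$. The same holds for $V$, with $f_{24}$.

(b) The frequency of the level combination $(a,b)$ is

$$
\sum_{g\in\mathcal A_1,\,h\in\mathcal A_3}N(g,h)M(a-g,b-h)=q_1q_3\alpha\beta+\sum_{g,h}U(g,h)V(a-g,b-h),
$$

because the cross terms vanish. The first term on the right is the average frequency $n_1n_2/(q_1q_3)$. By the Cauchy–Schwarz inequality, the square of the second is at most $f_{13}f_{24}$. Now sum over the $q_1q_3$ combinations.

(c) Since $f^3$ and $f^4$ are balanced, $\sum_gU(g,b)=\sum_gV(g,c)=0$ for all $b$ and $c$. So the frequency of $(a,(b,c))$ is

$$
\sum_{g\in\mathcal A_1}N(g,b)M(a-g,c)=q_1\alpha\beta+\sum_gU(g,b)V(a-g,c).
$$

The first term on the right is the average frequency $n_1n_2/(q_1q_3q_4)$. The square of the second is at most $\sum_gU(g,b)^2\sum_gV(g,c)^2$. Summing over $a$, $b$ and $c$ gives $q_1f_{13}f_{24}$. ∎

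**Proof of Corollary 2.** If $f_{13}f_{24}=0$, both sides of each inequality vanish, by Theorem 2. Otherwise the added minimum is positive, and Theorem 2 gives strict inequality. ∎
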